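# No Dimension-Free Regularity Lemma for Sparse Graphs with Tame Edge-Probability Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak regularity lemma approximates every dense graph by a model whose rank depends only on the accuracy. The densifying regularity lemma of Kouchly et al. achieves this for sparse graphs by discounting non-edges in the error. We ask whether a nonlinear decoder can take the place of this discount.

Fix a decoder that maps two real node embeddings of fixed dimension to an edge probability in $[0,1]$, and that is definable in an o-minimal structure. This covers logistic low-rank models and fixed-size neural networks with ReLU, sigmoid or GELU activations. For every $\epsilon<1/17$, we give explicit and arbitrarily large directed graphs on which every choice of embeddings and weights misestimates some cut by more than $\epsilon$ times the number of edges. The degrees of these graphs are bounded in terms of the decoder and $\epsilon$. No bound on the norm or precision of the parameters is assumed.

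The lower bound is qualitative. In the other direction, an entropy argument shows that the sigmoid of $O(\epsilon^{-2}\log(2N^2/E))$ intersecting blocks attains relative cut error $\epsilon$ on any graph with $N$ nodes and $0<E<N^2$ edges.

## 1 Introduction

Many methods for learning on large graphs begin by replacing the adjacency matrix with a short vector for each node. The weak regularity lemma (Frieze & Kannan, 1999) justifies this step for dense graphs. Every graph on $N$ nodes has an approximation of rank $O(1/\epsilon^2)$ that counts the edges between any two node sets up to $\epsilon N^2$. Finkelshtein et al. (2024) built a learning pipeline on this fact, and Zilberg & Levie (2024) used it to construct a universal graph autoencoder.

For a graph with $E\ll N^2$ edges the meaningful tolerance is $\epsilon E$, and the rank bound becomes $O(N^2/(E\epsilon^2))$. Kouchly et al. (2026) removed this dependence on sparsity by changing the error. Their *densifying cut similarity* gives all non-edges together the weight $\Gamma E$. In this similarity, every directed graph is approximated by an *Intersecting Block Graph* (IBG) with $O((1+\Gamma)/\epsilon^2)$ blocks. For fixed $\Gamma$, the approximant may be much denser than the graph, so it need not preserve the edge counts of cuts.

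Was it necessary to change the error, or would a richer model have been enough? There are good reasons to hope for the latter. After a sigmoid, rank $2d+1$ reproduces any graph of maximum degree $d$ to arbitrary accuracy (Alon et al., 1985; Chanpuriya et al., 2020). Moreover, $O(N/\epsilon^2)$ sampled edges determine all cuts of any graph up to $\epsilon E$. A bounded number of real coordinates per node therefore has room for all the required information.

**Our contribution.** We prove that no tame edge-probability model of bounded dimension approximates the cuts of all sparse graphs. We call a decoder *tame* if it takes values in $[0,1]$ and is definable in an o-minimal structure (Section 3). For every tame decoder and every $\epsilon<1/17$, Theorem 4.1 gives explicit graphs on which the cut error exceeds $\epsilon E$, whatever the embeddings and weights.

The theorem has the following features.

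- **It concerns approximation.** The decoder may drop edges, add edges and output fractional probabilities. It is judged only on cuts, at a constant relative tolerance.
- **It covers neural decoders.** One family of graphs defeats clipped IBGs, logistic low-rank models, and fixed-size networks with the usual non-periodic activations.
- **It allows arbitrary real parameters.** The embeddings and weights can be chosen for the given graph, with unlimited norm, precision and computation.
- **It holds at bounded degree.** Once the decoder and $\epsilon$ are fixed, the hard graphs have a fixed maximum degree and arbitrarily many nodes.

Thus, for these models, a dimension independent of sparsity requires weakening the error, as densification does. We also show that a sigmoid reduces the number of blocks from linear to logarithmic in $\Gamma$ (Proposition 5.1). That bound uses a standard method, and is included to show how little the dimension has to grow. Related work is discussed in Appendix A.

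## 2 Basic definitions and notations

**Graphs.** A directed graph on $[N]=\{1,\dots,N\}$ has an edge set $\mathcal E$ of size $E$ and an adjacency matrix $\mathbf A=(a_{i,j})\in\{0,1\}^{N\times N}$. We assume $0<E<N^2$. Scalar functions act on matrices entrywise.

**Cut error.** We use the unnormalized cut norm
$$\|\mathbf M\|_\square=\max_{S,T\subset[N]}\Big|\sum_{i\in S}\sum_{j\in T}m_{i,j}\Big|,$$
and call $\|\mathbf A-\mathbf P\|_\square/E$ the *relative cut error* of $\mathbf P$.

For $\Gamma>0$, let $q_{i,j}=1$ on edges and $q_{i,j}=\Gamma E/(N^2-E)$ on non-edges. The densifying cut similarity of Kouchly et al. (2026) is
$$\sigma_{\square;\Gamma}(\mathbf A\|\mathbf P)=\frac1E\big\|\big(q_{i,j}(a_{i,j}-p_{i,j})\big)_{i,j}\big\|_\square .$$
It equals the relative cut error when $\Gamma=N^2/E-1$.

**Intersecting blocks.** An IBG with $K$ blocks is a matrix $\mathbf C=\sum_{k=1}^K r_k\mathbb 1_{S_k}\mathbb 1_{T_k}^\top$, where $r_k\in\mathbb R$ and $S_k,T_k\subset[N]$. A soft IBG uses real vectors in place of the indicators.

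**Strings.** If $z$ belongs to a vector space over $\mathbb F_2$ and $b\in\mathbb F_2^m$, we write $z\otimes b=(b_1z,\dots,b_mz)$. The standard basis of $\mathbb F_2^m$ is $e_1,\dots,e_m$.

## 3 Tame decoders

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called *definable* sets, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, Cartesian products and coordinate projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is.

**Definition 3.1.** A *tame decoder* is a function
$$D:\mathbb R^K\times\mathbb R^K\times\mathbb R^{K'}\to[0,1]$$
that is definable in some o-minimal structure. A matrix $\mathbf P\in[0,1]^{N\times N}$ is *decoded by* $D$ if there are embeddings $u_i,v_j\in\mathbb R^K$ and weights $\theta\in\mathbb R^{K'}$ such that $p_{i,j}=D(u_i,v_j,\theta)$ for all $i,j$.

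A single o-minimal structure defines arithmetic, comparisons, $\exp$, $\log$ and the Gaussian error function, and hence all their finite compositions (Wilkie, 1996; Speissegger, 1999). Tame decoders therefore include:

- soft IBGs with $K$ blocks, followed by a sigmoid or by clipping to $[0,1]$;
- logistic models based on Euclidean or hyperbolic distance;
- fixed-size networks with output in $[0,1]$, built from ReLU, sigmoid, tanh, GELU, softmax and normalization layers (see Bareilles et al., 2025; Kratsios et al., 2026).

The definition places no restriction on the encoder that produces $u_i$, $v_j$ and $\theta$.

## 4 Approximations of bounded dimension

### 4.1 A family of sparse graphs

For $n\ge1$, let $U=\mathbb F_2\times\mathbb F_2^n$ and $\Lambda=\{1\}\times\mathbb F_2^n\subset U$. We call the elements of $U^n$ *points* and the elements of $\Lambda$ *directions*. The *line* through a point $X$ in direction $a$ is
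$$L_a(X)=\{X+a\otimes b:\ b\in\mathbb F_2^n\}.$$

The nodes of the graph $G_n$ are the points and the lines. There is an edge from $X$ to $L$ exactly when $X\in L$. Every point lies on $d=2^n$ lines, and every line contains $d$ points. Thus $N=2\cdot2^{n(n+1)}$ and $E=dN/2$.

### 4.2 The impossibility theorem

**Theorem 4.1.** *Let $D$ be a tame decoder and $0<\epsilon<1/17$. The following holds for all sufficiently large $n$, depending only on $D$ and $\epsilon$. If $\mathbf A$ is the adjacency matrix of a disjoint union of one or more copies of $G_n$, then every matrix $\mathbf P$ decoded by $D$ satisfies*
$$\|\mathbf A-\mathbf P\|_\square>\epsilon E .$$

In particular, a tame decoder cannot satisfy a densifying regularity lemma at this accuracy uniformly in $\Gamma$.

The proof has two ingredients. The first says that the cuts of $G_n$ locate its individual edges, so a cut approximation cannot spread its mass elsewhere.

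**Proposition 4.2.** *Let $\mathbf A$ be the adjacency matrix of a disjoint union of copies of $G_n$. Every matrix $\mathbf P$ with nonnegative entries satisfies*
$$\sum_{(i,j)\in\mathcal E}p_{i,j}\ \ge\ E-17\|\mathbf A-\mathbf P\|_\square .$$

The second ingredient is the main technical result. To recover a constant fraction of the edges, a tame decoder must predict $\Omega(d)$ times too many edges in total.

**Theorem 4.3.** *For every tame decoder $D$ and every $\delta\in(0,1)$ there is a constant $B$ such that, for every $n$, every matrix $\mathbf P$ decoded by $D$ on the nodes of $G_n$ satisfies*
$$\sum_{(X,L)\in\mathcal E}p_{X,L}\ \le\ \delta E+\frac{B}{2^n}\sum_{X,L}p_{X,L}.$$
*The last sum is over all points $X$ and all lines $L$.*

All three results are proved in Appendix D, using the tools in Appendix B and the induction in Appendix C.

The idea behind Theorem 4.3 is as follows. Take two parallel lines that are displaced in a direction $y$, and a matching point on each. Cell decomposition reduces the decoder to comparisons with one coordinate of the line embedding, so each point sees the other point's line on one side. After a Ramsey-type restriction, this side is unchanged by translation along the lines. In addition, many line directions give almost the same rule for the side.

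In characteristic two, three of these directions can be chosen to sum to $y$, and translation by $y$ exchanges the two lines. Both points must therefore see the same side. This symmetry allows one coordinate of the embedding to be eliminated, and the argument repeats until none remain.

### 4.3 The role of the assumptions

**Tameness cannot be dropped.** Take $u_i=\sum_j a_{i,j}2^{-j}$ and $v_j=2^j$. The periodic decoder $\lfloor u_iv_j\rfloor\bmod 2$ reproduces every graph in dimension one.

**Bounded outputs cannot be dropped.** In $G_n$, let each point store the indices of $k=\lceil3/\epsilon^2\rceil$ independent random lines through it. Give each stored edge the weight $d/k$, counted with multiplicity. This is a semialgebraic decoder of dimension $k$ whose outputs are unbounded as $n$ grows.

By Hoeffding's inequality, a fixed cut is misestimated by more than $\epsilon E$ with probability at most $2e^{-\epsilon^2kN}$. There are $4^N$ cuts, so some choice has relative cut error at most $\epsilon$. A short description of the cuts thus exists, but a tame decoder cannot express it through edge probabilities.

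**Variants.** Theorem 4.1 also holds for definable decoders with values in any fixed interval $[0,M]$, by applying Theorem 4.3 to $D/M$. The proof inspects only point-to-line entries, so it applies to the undirected version of $G_n$ with $1/34$ in place of $1/17$. Decoders with negative outputs are not covered.

## 5 Approximations of logarithmic dimension

Although the dimension cannot be constant, a nonlinear decoder does improve on the linear bound $O((1+\Gamma)/\epsilon^2)$.

**Proposition 5.1.** *Let $\mathbf A$ be the adjacency matrix of a directed graph with $0<E<N^2$, let $\Gamma>0$, and let $0<\epsilon\le1$. There is an IBG $\mathbf C$ with at most*
$$1+\frac{8\,(1+\ln(1+\Gamma))}{\epsilon^2}$$
*blocks such that $\sigma_{\square;\Gamma}(\mathbf A\|\mathrm{Sigmoid}(\mathbf C))\le\epsilon$. In particular, at most $1+8\epsilon^{-2}(1+\ln(N^2/E))$ blocks suffice for relative cut error $\epsilon$.*

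The proof, in Appendix E, is the usual entropy argument (compare Gupta et al., 2012; Pascadi, 2023).

## 6 Conclusion

We showed that no fixed tame decoder achieves a relative cut error $\epsilon<1/17$ on all sparse graphs. For models that output edge probabilities, the independence of sparsity in the densifying regularity lemma cannot be recovered in the unweighted cut metric by choosing a more expressive tame decoder. Logarithmic dimension is always enough.

Our lower bound passes through Ramsey theorems and gives no useful rate. We do not know whether logarithmic dimension is necessary for logistic decoders. The result concerns worst-case approximation of cuts, and makes no claim about accuracy on particular learning tasks.

## Appendix A. Related work

**Sparse regularity lemmas.** Approximations with error $\epsilon E$ and bounded complexity are known under assumptions on the graph. These include upper regularity (Bollobás & Riordan, 2009; Borgs et al., 2019; Mehrdad, 2026), low threshold rank (Oveis Gharan & Trevisan, 2012), and cut pseudorandomness (Bodwin & Vempala, 2019). Kouchly et al. (2026) instead treat all graphs and reweight the error. The familiar obstructions to block approximations, such as a union of many small cliques, are easy for logistic decoders. They therefore do not address the question studied here.

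**Limits of node embeddings.** Seshadhri et al. (2020) showed that truncated dot-product models of low rank cannot produce many triangles among low-degree nodes. Chanpuriya et al. (2020) avoided this obstruction with a logistic model that has separate source and target embeddings. Counting sign patterns gives lower bounds for exact reconstruction (Alon et al., 1985). However, random graphs of large degree have almost constant cut approximations, so hardness of reconstruction does not imply hardness in the cut metric.

**Communication complexity.** The incidence matrix of $G_n$ is a submatrix of the rank-one problem over $\mathbb F_2$, studied by Sherstov & Storozhenko (2024) and Göös et al. (2025b). The random test in Proposition 4.2 is a variant of the constant-cost protocol for that problem. Using a geometric certificate to rule out denser cut approximations goes back to Hardt et al. (2012). Ramsey arguments appear in this area in, for example, Fang et al. (2025).

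Linial et al. (2007) asked whether constant margin implies bounded sign-rank, and Göös et al. (2025a) identified finite-field rank problems as candidate counterexamples. Applied to thresholded inner products, Theorem 4.3 shows that the sign-rank of $G_n$ is unbounded. Theorem 4.1 needs more than such an exact lower bound, since a cut approximant can discard a constant fraction of the edges.

**Model theory.** Fields of positive characteristic are known to be incompatible with o-minimal structures, and more generally with distal ones (Chernikov & Starchenko, 2018; Walsberg, 2026). Those arguments use incidence graphs without large empty blocks. The graph $G_n$ has many large empty blocks, and these are what make Proposition 4.2 work. Our use of characteristic two is closer to a theorem of Shelah & Simon (2012): adding any linear order to an infinite $\mathbb F_2$-vector space creates a definable family of infinite VC dimension. In our setting addition is not a definable operation on the embeddings, so their theorem does not apply directly.

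## Appendix B. Tools from o-minimality and Ramsey theory

Fix an o-minimal structure. A *predicate* is a definable function $\Theta:\mathbb R^J\times\mathbb R^K\to\mathbb R$ with finitely many values, where $J\ge1$ and $K\ge0$. The function $\operatorname{sign}$ takes values in $\{-1,0,1\}$.

**Fact B.1 (few patterns).** *For every predicate $\Theta$ there is $\kappa\ge1$ with the following property. For all $s\ge1$ and $u_1,\dots,u_s\in\mathbb R^J$, the vector $(\Theta(u_j,v))_{j\le s}$ takes at most $(s+1)^\kappa$ values as $v$ varies. The same holds with the two arguments exchanged.*

This follows by applying the Sauer–Shelah lemma to the level sets of $\Theta$, since definable families have finite VC dimension (Laskowski, 1992; van den Dries, 1998, Chapter 5).

**Fact B.2 (cell decomposition).** *Let $K\ge1$ and write $v=(\bar v,\tau)\in\mathbb R^{K-1}\times\mathbb R$. For every predicate $\Theta$ there are a predicate $\Theta_0$ and definable real functions $f_1,\dots,f_r$ on $\mathbb R^J\times\mathbb R^{K-1}$ such that $\Theta(u,v)$ is determined by*
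$$\Theta_0(u,\bar v)\quad\text{and}\quad \operatorname{sign}(f_i(u,\bar v)-\tau),\qquad i=1,\dots,r.$$

To obtain this, take a cell decomposition compatible with the level sets of $\Theta$ (van den Dries, 1998, Chapter 3). Let $\Theta_0$ name the base cell. Let $f_i$ be the $i$-th section over that cell, or zero if there is no such section.

**Parameter words.** Let $\Sigma$ be a finite nonempty alphabet and $\ell\ge1$. An *$\ell$-parameter word* of length $m$ is a string over $\Sigma\cup\{\lambda_1,\dots,\lambda_\ell\}$ in which every $\lambda_i$ occurs, and the first occurrences are in increasing order of $i$. Substituting letters for the parameters defines a map $w:\Sigma^\ell\to\Sigma^m$. A composition $w\circ w'$ of such maps is again a parameter word.

**Fact B.3 (Graham & Rothschild, 1971).** *Given $\Sigma$, integers $1\le\ell\le m$ and a finite number of colors, there is $M$ with the following property. For every coloring of the $\ell$-parameter words of length $M$, there is an $m$-parameter word $w$ of length $M$ such that all $\ell$-parameter words of the form $w\circ w'$ have the same color.*

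The case $|\Sigma|=\ell=1$ gives the next statement.

**Fact B.4.** *Given $n$ and a finite number of colors, there is $n_1$ such that every coloring of $\mathbb F_2^{n_1}\setminus\{0\}$ is constant on $W\setminus\{0\}$ for some $n$-dimensional subspace $W$.*

**Fact B.5 (density Hales–Jewett; Furstenberg & Katznelson, 1991; Polymath, 2012).** *Given $\Sigma$, $m$ and $\delta>0$, for all sufficiently large $M$ every subset of $\Sigma^M$ of density at least $\delta$ contains the image of an $m$-parameter word.*

## Appendix C. Definable predicates cannot separate parallel lines

### C.1 Sensitive predicates

For a finite $\mathbb F_2$-vector space $W$, put
$$V=\mathbb F_2\times W,\qquad y=(1,0),\qquad a_k=(1,k)\quad\text{for }k\in W\setminus\{0\}.$$
Throughout this appendix, the index $k$ is nonzero.

A *line labeling* on $V^m$ is a family of maps $v_k:V^m\to\mathbb R^K$ such that
$$v_k(X+a_k\otimes b)=v_k(X)\qquad\text{for all }k,\ X\in V^m,\ b\in\mathbb F_2^m .$$

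A *step* is a pair $(w(0),w(y))$, where $w$ is a one-parameter word of length $m$ over $V$. Equivalently, it is a pair $(X,X+y\otimes c)$ with $c\ne0$ and with $X_t=0$ whenever $c_t=1$. Steps correspond bijectively to one-parameter words.

**Definition C.1.** A *witness of size $(n,m)$* for a predicate $\Theta$ consists of an $n$-dimensional space $W$, a line labeling $v$ on $V^m$, and a label $u(X,X')\in\mathbb R^J$ for every step, such that
$$\Theta\big(u(X,X'),v_k(X)\big)\ne\Theta\big(u(X,X'),v_k(X')\big)$$
for every $k$ and every step $(X,X')$. The predicate is *sensitive* if it has witnesses of all sizes $n,m\ge1$.

**Theorem C.2.** *No predicate is sensitive.*

We will repeatedly *restrict* labelings, by composing with a parameter word $w$ or by passing to a subspace of $W$. We have
$$w(X+z\otimes b)=w(X)+z\otimes b',$$
where $b'$ depends only on $w$ and $b$, and $b'\ne0$ if $b\ne0$. Also, $w$ maps steps to steps. Hence restrictions of line labelings are line labelings, and restrictions of witnesses are witnesses. In particular, a witness yields witnesses of all smaller sizes.

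### C.2 Splitting a predicate

**Lemma C.3.** *Suppose that $\Theta(u,v)$ is determined by the values of predicates $\Theta_0(u,v),\dots,\Theta_r(u,v)$. If $\Theta$ is sensitive, then some $\Theta_i$ is sensitive.*

*Proof.* Fix $n$, and take $n_1$ from Fact B.4 for $r+1$ colors. Consider a witness for $\Theta$ of size $(n_1,M)$ with $M$ large. For each step and each $k$, choose an index $i$ such that $\Theta_i$ takes different values on the two inputs in Definition C.1.

Color each step by the resulting function $k\mapsto i$. By Fact B.3 we can restrict to length $n$ so that all steps have the same function. By Fact B.4 we can then restrict to an $n$-dimensional subspace on which this function is constant. Thus some $\Theta_i$ has a witness of size $(n,n)$.

One index $i$ occurs for infinitely many $n$, and that predicate is sensitive. ∎

### C.3 Two line labelings

The next lemma produces two labels for every line. A point of the line distinguishes the two labels, while a point displaced from the line in direction $y$ does not.

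**Lemma C.4.** *Let $\Theta$ be sensitive. For every nonzero $W$ and every $m\ge1$ there are a map $u:V^m\to\mathbb R^J$ and line labelings $v^0,v^1$ such that, for all $k$, all $X\in V^m$ and all $c\in\mathbb F_2^m\setminus\{0\}$,*
$$\Theta\big(u(X),v_k^0(X)\big)\ne\Theta\big(u(X),v_k^1(X)\big),\tag{1}$$
$$\Theta\big(u(X),v_k^0(X+y\otimes c)\big)=\Theta\big(u(X),v_k^1(X+y\otimes c)\big).\tag{2}$$

*Proof.* Enumerate $V=\{z_1,\dots,z_q\}$. Let $\kappa$ be as in Fact B.1, choose $s$ with $2^s>(s+1)^\kappa$, and put $M=mq+s$.

Start with a witness $(\tilde u,\tilde v)$ over $W$ of sufficiently large length. Color each $(q+1)$-parameter word $w$ by the table of values
$$\Theta\big(\tilde u(w(Z),w(Z')),\ \tilde v_k(w(Z''))\big),$$
indexed by all $k$, all steps $(Z,Z')$ in $V^{q+1}$, and all $Z''\in V^{q+1}$. The number of possible tables does not depend on the length. By Fact B.3, we may assume that the witness has length $M$ and that all $(q+1)$-parameter words have the same table.

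Define $\iota:V^m\to V^M$ by replacing each letter $X_t$ with the block $(X_t+z_1,\dots,X_t+z_q)$ and appending $s$ zeros. For $j\le s$, let $h_j=y\otimes e_{mq+j}$. Then $(\iota X,\iota X+h_j)$ is a step. Set
$$u(X)=\tilde u(\iota X,\iota X+h_1),\qquad v_k^0(X)=\tilde v_k(\iota X),\qquad v_k^1(X)=\tilde v_k(\iota X+h_1).$$
We have $\iota(X+z\otimes b)=\iota X+z\otimes b'$, where $b'$ repeats each bit of $b$ exactly $q$ times and ends with zeros. So $v^0$ and $v^1$ are line labelings. Equation (1) is the witness property.

To prove (2), fix $k$, $X$ and $c\ne0$. For $j\le s$ and $b\in\mathbb F_2^s$, put
$$u_j=\tilde u(\iota X,\iota X+h_j),\qquad Y_b=\iota(X+y\otimes c)+\sum_{l=1}^s b_lh_l .$$
Let $t$ be the first index with $c_t=1$, and put $x_i=X_t+z_i$. The letters $x_1,\dots,x_q$ enumerate $V$. Given $j$ and $b$, form a word $w$ as follows.

- Position $mq+j$ carries $\lambda_{q+1}$.
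- Any other position where $\iota X$ and $Y_b$ differ carries $\lambda_i$, where $x_i$ is the letter of $\iota X$ in that position.
- Every remaining position carries the common letter of $\iota X$ and $Y_b$.

The first parameters to appear are those of block $t$, which carries $\lambda_1,\dots,\lambda_q$ in order. Hence $w$ is a $(q+1)$-parameter word. Wherever $\iota X$ and $Y_b$ differ, they differ by $y$, so
$$\iota X=w(x_1,\dots,x_q,0),\qquad \iota X+h_j=w(x_1,\dots,x_q,y),$$
$$Y_b=w(x_1+y,\dots,x_q+y,\ b_jy).$$
All words have the same table. Therefore there is a function $\psi$ on $\{0,1\}$, independent of $j$ and $b$, with
$$\Theta\big(u_j,\tilde v_k(Y_b)\big)=\psi(b_j).$$

If $\psi(0)\ne\psi(1)$, the labels $\tilde v_k(Y_b)$ produce $2^s$ patterns on $u_1,\dots,u_s$, contradicting Fact B.1. So $\psi(0)=\psi(1)$. Taking $j=1$ and comparing $b=0$ with $b=e_1$ gives (2). ∎

### C.4 Characteristic two forces symmetry

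**Lemma C.5.** *Let $\Theta$ be sensitive, $n\ge2$ and $m\ge1$. There are an $n$-dimensional space $W$, a map $u:V^m\to\mathbb R^J$, a line labeling $v$, and values $\alpha\ne\beta$ such that, for every $k$ and every step $(X,X')$,*
$$\begin{aligned}\Theta\big(u(X),v_k(X)\big)&=\Theta\big(u(X'),v_k(X')\big)=\alpha,\\ \Theta\big(u(X'),v_k(X)\big)&=\Theta\big(u(X),v_k(X')\big)=\beta .\end{aligned}\tag{3}$$

*Proof.* Let $\kappa$ be as in Fact B.1, let $\nu$ be the number of values of $\Theta$, and put $\eta=2^{-n-3}$. Let $R_0$ be the largest positive integer $R$ satisfying
$$R\le(2+2\eta^{-1}\ln R)^\kappa .$$
Take $n_1$ from Fact B.4 for dimension $n$ and $R_0\nu^2$ colors. Put $W_1=\mathbb F_2^{n_1}$ and $V_1=\mathbb F_2\times W_1$. Choose $m_1\ge\max(m,|V_1|)$ with $2^{m_1}>(m_1+1)^\kappa$.

**Step 1: a homogeneous restriction.** Apply Lemma C.4 to $W_1$ with a sufficiently large length. Color each one-parameter word $w$ by the table
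$$T_k^i(z,z')=\Theta\big(u(w(z)),v_k^i(w(z'))\big),\qquad i\in\{0,1\},\quad k\in W_1\setminus\{0\},\quad z,z'\in V_1 .$$
By Fact B.3, restrict to length $m_1$ so that this table is the same for all $w$. The restriction preserves (1) and (2).

The string $(z,z',0,\dots,0)$ is obtained by substituting $z$ into one word, and also by substituting $z'$ into another. Hence $T_k^i(z,z)=T_k^i(z',z')$. Call this common value $\alpha_k^i$. By (1), $\alpha_k^0\ne\alpha_k^1$.

By (2), the value $g_k(z):=T_k^i(z+y,z)$ does not depend on $i$. Using the word that varies only position $t$ of $X$, we get
$$\Theta\big(u(X+y\otimes e_t),v_k^i(X)\big)=g_k(X_t)\qquad\text{for all }X,\ t,\ k,\ i.\tag{4}$$

**Step 2: each $g_k$ has period $a_k$.** Fix $k$ and $z$. For $b\in\mathbb F_2^{m_1}$, put
$$X^{(b)}=(z+y,\dots,z+y)+a_k\otimes b .$$
The label $\omega_t=v_k^0(X^{(b)}+y\otimes e_t)$ does not depend on $b$, because $v^0$ is a line labeling. Applying (4) to $X=X^{(b)}+y\otimes e_t$ gives
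$$\Theta\big(u(X^{(b)}),\omega_t\big)=g_k(z+b_ta_k).$$
If $g_k(z)\ne g_k(z+a_k)$, the labels $u(X^{(b)})$ produce $2^{m_1}$ patterns on $\omega_1,\dots,\omega_{m_1}$. This contradicts Fact B.1, so
$$g_k(z+a_k)=g_k(z).\tag{5}$$

**Step 3: the functions $g_k$ have few approximate types.** Choose a string $X\in V_1^{m_1}$ that contains every letter of $V_1$. The first argument of $\Theta$ in (4) does not depend on $k$. So by Fact B.1, the functions $g_k$ have at most $(s+1)^\kappa$ different restrictions to any $s$ letters.

We now use the sampling argument of Dudley (1978). Define the distance between two functions on $V_1$ as the fraction of letters on which they differ. Take a maximal subfamily of the $g_k$ with pairwise distances greater than $\eta$, and let $R$ be its size.

If $R\ge2$, sample $s=\lceil2\eta^{-1}\ln R\rceil$ independent uniform letters. The probability that some two members agree on the whole sample is at most $\binom R2e^{-\eta s}<1$. Hence $R\le(s+1)^\kappa$, and so $R\le R_0$. This also holds if $R=1$. By maximality, every $g_k$ is within distance $\eta$ of a member of the subfamily.

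**Step 4: three periods sum to $y$.** Color each $k$ by such a member together with the pair $(\alpha_k^0,\alpha_k^1)$. By Fact B.4, there is an $n$-dimensional subspace $W\subset W_1$ whose nonzero elements all have the same color $(g,\alpha^0,\alpha^1)$.

By (5), for every nonzero $k\in W$ the distance between $g$ and its translate by $a_k$ is at most $2\eta$. Choose distinct nonzero $k,k'\in W$. Then
$$a_k+a_{k'}+a_{k+k'}=(1+1+1,\ 0)=y .$$
Thus the distance between $g$ and its translate by $y$ is at most $6\eta$.

Call $z\in V_1$ bad if $g(z)\ne g(z+y)$, or if some $g_k$ with $k\in W\setminus\{0\}$ differs from $g$ at $z$ or at $z+y$. The fraction of bad letters is at most
$$6\eta+2(2^n-1)\eta<1 .$$
Fix a letter $z$ that is not bad, and put $\beta=g(z)$. Then
$$g_k(z)=g_k(z+y)=\beta\qquad\text{for all }k\in W\setminus\{0\}.$$

**Step 5: the final labeling.** Since $\alpha^0\ne\alpha^1$, we can choose $i$ with $\alpha:=\alpha^i\ne\beta$. Put $V=\mathbb F_2\times W$, and define $\varphi:V^m\to V_1^{m_1}$ by
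$$\varphi(X)=(X_1+z,\dots,X_m+z,0,\dots,0).$$
The maps $v_k^i\circ\varphi$ form a line labeling. The map $\varphi$ sends each step to a pair $(w(z),w(z+y))$ for some one-parameter word $w$.

For the labels $u\circ\varphi$ and $v_k^i\circ\varphi$, the four values in (3) are therefore
$$T_k^i(z,z)=T_k^i(z+y,z+y)=\alpha,$$
$$T_k^i(z+y,z)=g_k(z)=\beta,\qquad T_k^i(z,z+y)=g_k(z+y)=\beta .$$
This proves the lemma. ∎

### C.5 Eliminating a coordinate

*Proof of Theorem C.2.* We use induction on the dimension $K$ of the line labels, for all $J$ simultaneously. If $K=0$, all line labels coincide and there is no witness.

Let $K\ge1$, and suppose that a predicate on $\mathbb R^J\times\mathbb R^K$ is sensitive. By Lemma C.3, one of the predicates supplied by Fact B.2 is sensitive. It cannot be $\Theta_0$, which ignores the last coordinate and is covered by the induction hypothesis. Hence
$$\Theta\big(u,(\bar v,\tau)\big)=\operatorname{sign}\big(f(u,\bar v)-\tau\big)$$
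is sensitive for some definable $f$.

Fix $n\ge2$ and $m\ge1$, and take the labels given by Lemma C.5. Write $v_k=(\bar v_k,\tau_k)$, and let $(X,X')$ be a step. By (3), the numbers
$$f\big(u(X),\bar v_k(X)\big)-\tau_k(X)\qquad\text{and}\qquad f\big(u(X'),\bar v_k(X)\big)-\tau_k(X)$$
have signs $\alpha$ and $\beta$ respectively. Since $\operatorname{sign}$ is nondecreasing and $\alpha\ne\beta$, subtraction gives
$$\operatorname{sign}\Big(f\big(u(X),\bar v_k(X)\big)-f\big(u(X'),\bar v_k(X)\big)\Big)=\operatorname{sign}(\alpha-\beta).$$
With the line label $v_k(X')$, the two signs in (3) are exchanged, so
$$\operatorname{sign}\Big(f\big(u(X),\bar v_k(X')\big)-f\big(u(X'),\bar v_k(X')\big)\Big)=\operatorname{sign}(\beta-\alpha).$$

These two values differ. Therefore the step labels $(u(X),u(X'))$ and the line labeling $\bar v$ form a witness of size $(n,m)$ for the predicate
$$\Theta'\big((u,u'),\bar v\big)=\operatorname{sign}\big(f(u,\bar v)-f(u',\bar v)\big)$$
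on $\mathbb R^{2J}\times\mathbb R^{K-1}$. This predicate does not depend on $n$ or $m$, so it is sensitive. That contradicts the induction hypothesis. ∎

## Appendix D. Proof of the impossibility theorem

### D.1 Cuts locate the edges

*Proof of Proposition 4.2.* Put $\rho=\|\mathbf A-\mathbf P\|_\square$. View a point $X$ as an $(n+1)\times n$ matrix over $\mathbb F_2$, and let $\xi_X^\top$ be its first row. A line $L$ with direction $a_L$ has a unique element $Y_L$ whose first row is zero. Within one copy of $G_n$, we have $X\in L$ exactly when
$$\Delta(X,L):=X+Y_L+a_L\xi_X^\top=0 .$$

Choose independent uniform vectors $r\in\mathbb F_2^{n+1}$ and $s\in\mathbb F_2^n$, and an independent uniform bit for each copy of $G_n$. Let $\gamma_X$ and $\gamma_L$ be the bits of the copies containing $X$ and $L$. *Reject* the pair $(X,L)$ if
$$r^\top\Delta(X,L)\,s+\gamma_X+\gamma_L=1 .$$

An edge is never rejected. For a non-edge within one copy, $\Delta s\ne0$ with probability at least $1/2$, so the pair is rejected with probability at least $1/4$. A pair from different copies is rejected with probability $1/2$.

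Once the random choices are fixed, rejection depends on $X$ only through the two bits $r^\top Xs+\gamma_X$ and $\xi_X^\top s$. The rejected pairs are therefore a disjoint union of at most four blocks $S\times T$. None of these blocks contains an edge, so each has $\mathbf P$-mass at most $\rho$. Taking expectations and using $\mathbf P\ge0$, the total mass on point-to-line non-edges is at most $16\rho$.

The block of all points against all lines has mass at least $E-\rho$. Hence the mass on the edges is at least $E-17\rho$. ∎

### D.2 Recovering many edges forces many false edges

**Lemma D.1.** *For every $\{0,1\}$-valued predicate $\Theta$ and every $\delta\in(0,1)$ there is $B$ with the following property. Give the points and lines of any $G_n$ arbitrary labels $u(X)$ and $v(L)$, and let $H=\{(X,L):\Theta(u(X),v(L))=1\}$. Then*
$$|H\cap\mathcal E|\le\delta E+B|H|/d,\qquad\text{where }d=2^n.\tag{6}$$

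*Proof.* By Theorem C.2, there is a size $(n_*,m_*)$ for which $\Theta$ has no witness. Use Fact B.5 to make two choices.

- Choose $n_0\ge n_*$ such that every subset of $\mathbb F_2^{n_0}$ of density at least $\delta/2$ contains an $n_*$-dimensional affine subspace. This is possible because the image of a parameter word over $\mathbb F_2$ is an affine subspace.
- Choose $n_1\ge n_0$ such that, whenever $n\ge n_1$ and $|\Sigma|=2^{n_0+1}$, every subset of $\Sigma^n$ of density at least $2^{-2^{n_0}}\delta/4$ contains the image of an $m_*$-parameter word.

Put $B=\max(2^{n_1},\ 8\cdot4^{n_0}/\delta)$, and suppose that (6) fails. Since $|H\cap\mathcal E|\le\min(E,|H|)$, we obtain
$$|H\cap\mathcal E|>\delta E,\qquad |H|<dE/B,\qquad d>B .$$
In particular, $n>n_1$.

Choose a uniform point $X$ and, independently, a uniform $n_0$-dimensional affine subspace $\Lambda_0\subset\Lambda$. Call $X$ *rich* if $(X,L_a(X))\in H$ for at least a $\delta/2$ fraction of the directions $a\in\Lambda_0$. This fraction has expectation greater than $\delta$, so $X$ is rich with probability at least $\delta/2$.

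Call $X$ *clean* if
$$\big(X,L_a(X+y\otimes c)\big)\notin H\qquad\text{for all distinct }a,y\in\Lambda_0\text{ and all }c\ne0 .$$
We claim that the map $(X,a,y,c)\mapsto(X,L_a(X+y\otimes c))$ is injective on tuples with distinct $a,y\in\Lambda$ and $c\ne0$. The image determines $X$ and $a$. If $(y,c)$ and $(y',c')$ give the same line, then $c_ty+c'_ty'\in\{0,a\}$ for every $t$. As $y,y'\notin\{0,a\}$, this forces $c=c'$. Then $y+y'\in\{0,a\}$ has first coordinate zero, so $y=y'$. This proves the claim.

A uniform ordered pair of distinct elements of the random set $\Lambda_0$ is a uniform ordered pair of distinct elements of $\Lambda$. There are $E/d$ points, so a union bound gives
$$\Pr[X\text{ is not clean}]\le\frac{4^{n_0}|H|}{(E/d)\,d(d-1)}\le\frac{2\cdot4^{n_0}}{B}\le\frac\delta4 .$$

Thus $X$ is both rich and clean with probability at least $\delta/4$. Fix a choice of $\Lambda_0$ for which this still holds. Its linear span $V_0$ has $2^{n_0+1}$ elements. By averaging, there is a coset $X_0+V_0^n$ in which the rich and clean points have density at least $\delta/4$.

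For each such point $X$, the choice of $n_0$ gives an $n_*$-dimensional affine subspace $\Lambda_1\subset\Lambda_0$ with $(X,L_a(X))\in H$ for all $a\in\Lambda_1$. There are at most $2^{2^{n_0}}$ choices for $\Lambda_1$. Fix the most frequent one. By the choice of $n_1$, there is an $m_*$-parameter word $w$ over $V_0$ such that every point $\varphi(Z):=X_0+w(Z)$ is clean and satisfies
$$\big(\varphi(Z),L_a(\varphi(Z))\big)\in H\qquad\text{for all }a\in\Lambda_1.\tag{7}$$

Write $\Lambda_1=y+W$. Identify its span $V=\mathbb F_2y\oplus W$ with $\mathbb F_2\times W$, so that $a_k=y+k$. On $V^{m_*}$, define the line labeling
$$v_k(Z)=v\big(L_{a_k}(\varphi(Z))\big),$$
and give each step $(Z,Z')$ the label $u(\varphi(Z))$.

By (7), $\Theta(u(\varphi(Z)),v_k(Z))=1$. On the other hand, $\varphi(Z')=\varphi(Z)+y\otimes c$ for some $c\ne0$, and $a_k\ne y$. Since $\varphi(Z)$ is clean, $\Theta(u(\varphi(Z)),v_k(Z'))=0$. We have built a witness of size $(n_*,m_*)$, which is a contradiction. ∎

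*Proof of Theorem 4.3.* Define the predicate $\Theta((u,\theta,t),v)$ to be $1$ if $D(u,v,\theta)>t$, and $0$ otherwise. The weights and the threshold are part of the point label. Hence Lemma D.1 gives one constant $B$ that works for every decoded $\mathbf P$ and every set
$$H_t=\{(X,L):p_{X,L}>t\}.$$
Integrating (6) over $t\in[0,1]$ gives
$$\sum_{(X,L)\in\mathcal E}p_{X,L}=\int_0^1|H_t\cap\mathcal E|\,dt\le\delta E+\frac B{2^n}\int_0^1|H_t|\,dt=\delta E+\frac B{2^n}\sum_{X,L}p_{X,L}.$$
∎

### D.3 Combining the two bounds

*Proof of Theorem 4.1.* Put $\delta=(1-17\epsilon)/2$, and take $B$ from Theorem 4.3. Let $n$ satisfy $2^n>2B/\delta$. Suppose that a matrix $\mathbf P$ decoded by $D$ has $\|\mathbf A-\mathbf P\|_\square\le\epsilon E$.

The total mass of $\mathbf P$ from points to lines is at most $(1+\epsilon)E\le2E$. The restriction of $\mathbf P$ to each copy of $G_n$ is also decoded by $D$. Summing Theorem 4.3 over the copies gives
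$$\sum_{(i,j)\in\mathcal E}p_{i,j}\le\delta E+\frac{2B}{2^n}E<2\delta E .$$
By Proposition 4.2, the same sum is at least $(1-17\epsilon)E=2\delta E$. This is a contradiction. ∎

## Appendix E. Proof of the logarithmic bound

*Proof of Proposition 5.1.* Consider the weighted logistic loss
$$\Phi(\mathbf C)=\sum_{i,j}q_{i,j}\big(\ln(1+e^{c_{i,j}})-a_{i,j}c_{i,j}\big)\ge0 .$$
Start with the single constant block $c_{i,j}=-\ln\Gamma$. The edges have total weight $E$ and the non-edges have total weight $\Gamma E$, so initially
$$\Phi=E\ln(1+\Gamma)+\Gamma E\ln(1+1/\Gamma)\le E\big(1+\ln(1+\Gamma)\big).$$

Let $\mathbf P=\mathrm{Sigmoid}(\mathbf C)$ for the current $\mathbf C$. If $\sigma_{\square;\Gamma}(\mathbf A\|\mathbf P)>\epsilon$, choose $S,T\subset[N]$ such that
$$\zeta:=\sum_{S\times T}q_{i,j}(a_{i,j}-p_{i,j})\qquad\text{satisfies}\qquad|\zeta|>\epsilon E .$$
Add the block $h\,\mathbb 1_S\mathbb 1_T^\top$ to $\mathbf C$, where $h=\operatorname{sign}(\zeta)\,\epsilon/4$.

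For $|h|\le1$ and $p\in[0,1]$ we have $\ln(1+p(e^h-1))\le p(h+h^2)$. Also $\sum_{S\times T}q_{i,j}p_{i,j}\le E+|\zeta|$. The change in $\Phi$ is therefore
$$\begin{aligned}\sum_{S\times T}q_{i,j}\Big(\ln\big(1+p_{i,j}(e^h-1)\big)-a_{i,j}h\Big)&\le-|h||\zeta|+h^2(E+|\zeta|)\\&\le-\tfrac34|h||\zeta|+h^2E\\&\le-\epsilon^2E/8 .\end{aligned}$$
Since $\Phi\ge0$, the process stops after at most $8(1+\ln(1+\Gamma))/\epsilon^2$ additions. When it stops, $\sigma_{\square;\Gamma}(\mathbf A\|\mathbf P)\le\epsilon$. Taking $\Gamma=N^2/E-1$ gives the statement about relative cut error. ∎
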